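# Sharp rates for covariance-based approximations of fractional SPDEs with Markov components of reduced order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance-based rational SPDE approach approximates a Gaussian field with covariance operator $L^{-2\beta}$ by a sum of independent Markov fields of order $\lceil 2\beta\rceil$. It converges root-exponentially in the number $m$ of components, but its precision matrices fill in as the smoothness grows. We determine what components of a lower order $k<2\beta$ can achieve in dimension $d\le3$. For the Matérn covariance on $\mathbb R^d$ and arbitrary stationary Markov components, the smallest $L_2$ error stays bounded away from zero if $k=1$. For $k\ge2$, its exact order is

$$\left(\frac{(\log m)^{\min\{2n-1,\,3n/2\}}}{m^{2n-1}}\right)^{\frac{2\beta-d/4}{2\beta-k}},\qquad n=\lfloor k/2\rfloor .$$

On convex polytopes, we consider components whose precision operators are polynomials in the finite element discretization of $L$. The same rate is attained, up to the finite element error. It is optimal if one set of coefficients must serve a range of rescalings of $L$, and an algebraic lower bound persists if the coefficients are tuned to the operator and the mesh. Within these classes, order two therefore suffices for convergence at every smoothness, whereas $\lceil2\beta\rceil$ is the smallest order that allows faster than algebraic convergence.

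## 1 Introduction

Inference for a Gaussian random field is expensive for large data sets unless the model has a structure that can be exploited. In the SPDE approach of Lindgren et al. (2011), this structure is a sparse precision matrix. The starting point is the equation

$$(\kappa^2-\Delta)^\beta u=\mathcal W\quad\text{in }\mathbb R^d, \tag{1}$$

where $\mathcal W$ is Gaussian white noise, $\kappa>0$ and $\beta>d/4$. Its stationary solution has a Matérn covariance $\varrho$ with smoothness $\nu=2\beta-d/2$ (Whittle, 1963). For integer $2\beta$, a finite element method (FEM) turns the equation into a Gaussian Markov random field (GMRF).

Other values of $\beta$ can be handled by rational approximation (Bolin and Kirchner, 2020). Bolin, Simas and Xiong (2024), henceforth BSX, applied this idea to the covariance operator $L^{-2\beta}$ for a general elliptic operator $L$. Their approximation has the form $\sum_i q_i(L_h)^{-1}$, where $L_h$ is the discretization of $L$ with mesh width $h$ and the $q_i$ are polynomials that are positive on its spectrum. It thus describes a sum of independent GMRFs, which is what `R-INLA` needs. Using the theorem of Stahl (2003), they bounded the $L_2$ covariance error with $m+1$ components by a constant times

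$$h^{\min\{4\beta-d/2-\varepsilon,\,2\}}+\mathbf 1_{2\beta\notin\mathbb N}\,h^{-d/2}e^{-2\pi\sqrt{\{2\beta\}m}}, \tag{2}$$

where $\{2\beta\}$ is the fractional part of $2\beta$. Bolin, Mehandiratta and Simas (2024) proved the positivity of the terms and gave a mesh-free version on intervals. Almeida-Sousa et al. (2026) extended the analysis to mass lumping.

In these works the $q_i$ have degree up to $\lceil2\beta\rceil$, so each mesh node interacts with all nodes within $\lceil2\beta\rceil$ edges. It is natural to ask whether the degree can be lowered. This is easy if the terms may have either sign, since partial fractions then give terms of degree one. Sums of that kind were recently studied by Jakobsson et al. (2026), but they represent independent fields only if all weights are nonnegative.

Positive terms of degree two also have a history. They include the oscillating fields of Lindgren et al. (2011) and the damped oscillators of Foreman-Mackey et al. (2017), and Loper et al. (2021) used related spectral mixtures to prove a density theorem in one dimension. We are not aware of earlier sharp rates or lower bounds for positive sums of a prescribed degree $k<2\beta$.

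The purpose of this work is to supply them. Theorem 1 gives the exact order of the best $L_2(\mathbb R^d)$ approximation of $\varrho$ by $m$ independent stationary Markov fields of order $k<2\beta$, isotropic or not. Theorem 2 treats sums $\sum_iq_i(L_h)^{-1}$ in the non-stationary setting of BSX. It shows that, for $2\le k<2\beta$, a number of components that grows as a power of $1/h$ is both necessary and sufficient to retain the FEM rate $h^2$. By (2), degree $\lceil2\beta\rceil$ requires only $O(|\log h|^2)$ components.

Our construction uses quasi-interpolation with small aliasing terms (Strang and Fix, 1973; Maz'ya and Schmidt, 2007), Richardson extrapolation, and an iterated correction of the mixing density of the kind used by Kruijer et al. (2010). For $k\ge6$ an additional idea is needed: positive components can be arranged so that their complex poles cancel, which lowers the power of the logarithm. The matching lower bound comes from an area estimate in the complex plane.

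The article is organized as follows. Section 2 describes the approximation problem, and Section 3 introduces the model and its discretization. Section 4 states two results on rational functions, which are turned into covariance bounds in Section 5. Section 6 contains a discussion, and the proofs are given in four appendices.

## 2 Overview of the approximation problem

Throughout, $d\in\{1,2,3\}$, $\beta>d/4$, $\alpha=2\beta$, $f(\lambda)=\lambda^{-\alpha}$, and $k$ is an integer with $1\le k<\alpha$. Let $\mathcal R_{m,k}$ be the set of functions

$$r=\sum_{i=1}^m\frac1{q_i}, \tag{3}$$

where the $q_i$ are real polynomials of degree at most $k$ that are positive on $[1,\infty)$. A term can be split in two, so these sets increase with $m$. For $k\ge2$ and $m\ge2$, define

$$n=\lfloor k/2\rfloor,\qquad b=\min\{2n-1,\,3n/2\},\qquad \gamma=\alpha-\frac d4,\qquad\theta=\frac{(2n-1)\gamma}{\alpha-k},$$

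$$T_m=\left(\frac{m^{2n-1}}{(\log m)^b}\right)^{1/(\alpha-k)},\qquad\varepsilon_m=T_m^{-\gamma}. \tag{4}$$

Then $\gamma>5/4$ and $\theta>1$, and $\varepsilon_m$ equals $m^{-\theta}$ times a power of $\log m$. We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The constants may depend on $\beta$, $k$, the model and the mesh regularity, but not on $m$, $h$ or $r$.

The rate has a simple explanation. Each term of (3) decays no faster than $\lambda^{-k}$, which is slower than $f$, and positive tails cannot cancel. To make the tails light, one must use narrow peaks such as $((\lambda-t)^2+y^2)^{-n}$. A peak of width $y$ and unit mass has a tail coefficient of order $y^{2n-1}$. Since $m$ peaks can only cover an interval if $y\gtrsim1/m$, the sum overtakes $f$ near $\lambda=m^{(2n-1)/(\alpha-k)}$. The logarithm in (4) is the cost of removing the ripples between the peaks.

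## 3 Whittle–Matérn fields and FEM approximation

### 3.1 Model assumptions

We use the setting of BSX and consider $L^\beta u=\mathcal W$ on a domain $\mathcal D\subset\mathbb R^d$.

**Assumption 1.** The set $\mathcal D$ is a bounded, open, convex polytope, and $Lu=-\nabla\cdot(\boldsymbol H\nabla u)+\kappa^2u$ with homogeneous Dirichlet or Neumann conditions. The matrix field $\boldsymbol H$ is Lipschitz, symmetric and uniformly positive definite, and $\kappa\in L_\infty(\mathcal D)$. In the Neumann case, $\kappa$ is bounded below by a positive constant.

The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $L$ satisfy $\lambda_j\asymp j^{2/d}$. We scale $L$ so that $\lambda_1\ge1$. The covariance function $\varrho^\beta$ of $u$ is the kernel of $f(L)$.

### 3.2 Finite element approximation

**Assumption 2.** The space $V_h$ consists of the continuous piecewise linear functions on a mesh of width $h$ from a quasi-uniform family of triangulations of $\mathcal D$. In the Dirichlet case, these functions vanish on the boundary.

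Let $L_h$ be the Galerkin discretization of $L$ on $V_h$, with eigenvalues $\lambda_{j,h}\ge\lambda_j$, and let $\Pi_h$ be the $L_2$-projection onto $V_h$. For a function $r$ on the spectrum of $L_h$, let $\varrho_h^r$ be the kernel of $r(L_h)\Pi_h$, and put

$$\operatorname{err}_h(r,L)=\|\varrho^r_h-\varrho^\beta\|_{L_2(\mathcal D\times\mathcal D)}.$$

We need two known estimates, valid for small $h$ and any $\varepsilon>0$:

$$\operatorname{err}_h(f,L)\lesssim h^{\min\{4\beta-d/2-\varepsilon,\,2\}},\qquad\|L^{-1}-L_h^{-1}\Pi_h\|_{\mathcal L(L_2(\mathcal D))}\lesssim h^2. \tag{5}$$

The first is Proposition 1 of BSX, and its exponent is $2$ when $\alpha>2$. The second is the Aubin–Nitsche estimate (Ciarlet, 2002), which applies because $L$ is $H^2$-regular (BSX, Remark 1).

If $r$ has the form (3), then $\varrho^r_h$ is the covariance of a sum of $m$ independent fields in $V_h$. With mass matrix $\boldsymbol C$ and Galerkin matrix $\boldsymbol L$, their weights have precision matrices $\boldsymbol Q_i=\boldsymbol Cq_i(\boldsymbol C^{-1}\boldsymbol L)$. After mass lumping, $\boldsymbol Q_i$ only couples nodes that are at most $k$ edges apart. Like those of BSX, our error bounds concern the approximation before lumping.

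## 4 Rational approximation with positive terms

The first result shows that a positive sum can follow $f$ up to $\lambda\asymp T_m$. It is proved in Appendices A and B.

**Proposition 1.** *Let $2\le k<\alpha$. For every sufficiently large $m$ there are $T\asymp T_m$ and $r_m\in\mathcal R_{m,k}$, with polynomials that are positive on $(0,\infty)$, such that $r_m\le f$ on $(0,T]$ and*

$$|r_m(\lambda)-f(\lambda)|\lesssim T^{-\alpha}\min\{1,(T/\lambda)^k\},\qquad\lambda\ge1. \tag{6}$$

The second result, proved in Appendix C, shows that even modest accuracy on one fixed interval forces a tail of this size.

**Proposition 2.** *Let $2\le k<\alpha$ and let $m$ be sufficiently large. If $r\in\mathcal R_{m,k}$ and $\|r-f\|_{L_2(2,3)}\le1/m$, then*

$$r(\lambda)\gtrsim\frac{(\log m)^b}{m^{2n-1}}\,\lambda^{-k},\qquad\lambda\ge1. \tag{7}$$

*Consequently, there is a constant $C$ such that, for all $m\ge2$ and all $r\in\mathcal R_{m,k}$,*

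$$\int_2^{CT_m}(r-f)^2\lambda^{d/2-1}\,d\lambda\gtrsim\varepsilon_m^2. \tag{8}$$

*If $k=1<\alpha$, the same integral over $(2,\infty)$ is bounded below by a positive constant independent of $m$ and $r$.*

**Remark 1.** The obstruction is positivity. The rational function of BSX has real poles. Splitting its multiple pole at zero and taking partial fractions gives terms of degree one, with mixed signs, that retain the root-exponential rate.

## 5 Covariance errors

We now state the main results. Their proofs are given in Appendix D.

### 5.1 Stationary fields

The Markov property of a stationary Gaussian field corresponds to its spectral density being the reciprocal of a polynomial (Rozanov, 1982). We call a real, possibly generalized, stationary Gaussian field *Markov of order $k$* if its spectral density is $1/p$, where $p$ is a positive even polynomial on $\mathbb R^d$ of degree at most $2k$. Isotropy is not required.

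Let $E_{m,k}$ be the infimum of $\|\varrho-\sum_{i=1}^m\varrho_i\|_{L_2(\mathbb R^d)}$ over all covariances $\varrho_i$ of such fields, where $\varrho$ is the Matérn covariance of (1).

**Theorem 1.** *Let $d\le3$ and $\beta>d/4$. If $2\le k<2\beta$, then $E_{m,k}\asymp\varepsilon_m$ for $m\ge2$. If $2\beta>1$, then $\inf_mE_{m,1}>0$.*

The table shows the rates for some common models.

| $d$ | $\nu$ | $\lceil2\beta\rceil$ | $k$ | Order of $E_{m,k}$ |
|---|---|---|---|---|
| 1 | 5/2 | 3 | 2 | $(\log m/m)^{11/4}$ |
| 2 | 3/2 | 3 | 2 | $(\log m/m)^{4}$ |
| 2 | 5/2 | 4 | 2 | $(\log m/m)^{2}$ |
| 2 | 5/2 | 4 | 3 | $(\log m/m)^{6}$ |

### 5.2 Generalized Whittle–Matérn fields

On a bounded domain the spectrum is discrete, so it matters whether the coefficients may depend on it. BSX use coefficients that need not be recomputed when $\kappa$ and $\boldsymbol H$ change. Part (b) below imposes a weak form of this requirement, and part (c) drops it.

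**Theorem 2.** *Let Assumptions 1 and 2 hold with $d\le3$ and $\lambda_1\ge1$. Let $2\le k<2\beta$, let $m\ge2$, and let $h$ be sufficiently small.*

*(a) There is $r_m\in\mathcal R_{m,k}$, depending only on $\beta$, $k$ and $m$, such that*

$$\operatorname{err}_h(r_m,L)\lesssim h^2+\varepsilon_m.$$

*(b) Every $r\in\mathcal R_{m,k}$ satisfies*

$$h^2+\sup_{1\le t\le2}\operatorname{err}_h(r,tL)\gtrsim\varepsilon_m.$$

*(c) Let $r=\sum_{i=1}^m1/q_i$, where the $q_i$ are any real polynomials of degree at most $k$ for which $q_i(L_h)$ is positive definite. Then*

$$h^2+\operatorname{err}_h(r,L)\gtrsim m^{-\theta-6\gamma}.$$

**Remark 2.** By (a) and (b), the number of components needed for an error $O(h^2)$ with shared coefficients has the exact order $h^{-2/\theta}|\log h|^{b/(2n-1)}$. By (c), a positive power of $1/h$ is needed for any choice of coefficients.

**Remark 3.** Tuning does improve the exponent. For large $m$, choose $\Lambda\asymp m^{2/d}$ so that at most $m$ eigenvalues of $L_h$ lie below $\Lambda$. By Proposition 1, the function $\Lambda^{-\alpha}r_m(\lambda/\Lambda)$ does not exceed $f$ there. At each such eigenvalue $\mu$ with a deficit $a>0$, add the term $a/(1+s(\lambda-\mu)^2)$ with $s$ large. The proof of (a), with $\Lambda T$ in place of $T$, gives the error $O(h^2+m^{-2\gamma/d}\varepsilon_m)$ with $2m$ components.

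For constant coefficients on an interval, Lemma 3 below holds with $1/2$ in place of $1/6$. The proof of (c) then gives $m^{-\theta-2\gamma}$, so this tuned rate is sharp up to a logarithmic factor.

**Remark 4.** Degree one also fails on bounded domains when $\alpha>1$. If $q$ is affine and positive on the spectrum of $L_h$, then $(\lambda-\lambda_{1,h})/q(\lambda)$ increases along that spectrum, and hence so does $(\lambda-\lambda_{1,h})r(\lambda)$. By (5), convergence as $h\to0$ would make $(\lambda_j-\lambda_1)\lambda_j^{-\alpha}$ nondecreasing in $j$. But this sequence is eventually positive and tends to zero.

## 6 Discussion

The order $\lceil2\beta\rceil$ in the covariance-based method is not needed for convergence. Sums of GMRFs with the sparsity pattern of the standard model $\beta=1$ approximate generalized Whittle–Matérn fields of every smoothness. It is, however, exactly the order needed for fast convergence. Lowering it by one already turns a polylogarithmic number of components into a polynomial one, or destroys convergence if only order one remains.

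The lower bounds concern independent components that are stationary or whose precision operators are polynomials in $L_h$. They do not cover arbitrary sparse precision matrices. We have not tracked the constants, so the results do not decide which order is best for a given small $m$. The exact exponent for tuned coefficients on a general domain also remains open.

## Appendix A. A positive kernel with a light tail

We write $\hat K(\xi)=\int_{\mathbb R}K(x)e^{\mathrm i\xi x}dx$. In this appendix the integers $n,P\ge1$ are fixed. All constants depend only on them, and the exponent in $N^C$ may change from line to line.

**Lemma 1.** *For every integer $N\ge2$ there are integers $M,W\le N^C$, monic real polynomials $q_1,\dots,q_M$ of degree $2n$ whose zeros are non-real and of modulus at most $W$, and numbers $a_{l,s}\ge0$, such that*

$$K(x)=\sum_{l=1}^M\sum_{s=-W}^W\frac{a_{l,s}}{q_l(x-s)},\qquad A=1+\sum_{l,s}a_{l,s}$$

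*satisfy $M^{2n-1}A\lesssim N^{2b}$ and, for all $\xi\in\mathbb R$,*

$$|\hat K(\xi)-1|\le N^C|\xi|,\qquad\sum_{p\in\mathbb Z\setminus\{0\}}|\hat K(\xi+2\pi p)|\le N^C\big(|\xi|^P+e^{-N^2}\big). \tag{9}$$

*Proof.* It suffices to prove the second inequality for $|\xi|\le\pi$. Indeed, the first gives $|\hat K|\le\hat K(0)=1$, so the periodic sum over all $p\in\mathbb Z$ is then at most $N^C$ everywhere.

For $n\le2$, take $M=1$, $W=N^2$ and $K(x)=a(x^2+N^4)^{-n}$, where $a\asymp N^{2(2n-1)}$ makes the integral one. Then $\hat K(\xi)$ equals $e^{-N^2|\xi|}$ for $n=1$ and $(1+N^2|\xi|)e^{-N^2|\xi|}$ for $n=2$, and the claims follow. From now on, $n\ge3$.

*Step 1: moving residues between rows.* Call $2\pi\mathrm i$ times a residue a *charge*, and call the line $\operatorname{Im}z=y$ *row $y$*. For the functions below, the total charge in the upper half-plane equals the integral over $\mathbb R$.

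For integers $y\ge1$ and $s$, let $q_{y,s}$ be the monic real polynomial of degree $2n$ whose zeros in the upper half-plane are

$$\mathrm iy,\ \mathrm iy+1,\ \dots,\ \mathrm iy+n-2,\qquad\text{and}\qquad s+\mathrm i(y+1).$$

Hölder's inequality gives $\int_{\mathbb R}1/q_{y,s}\lesssim y^{1-2n}$. As $y\to\infty$, the charge of $y^n/q_{y,s}$ in row $y+1$ tends to

$$v_s=2\pi\mathrm i\,(2\mathrm i)^{-n}\prod_{l=0}^{n-2}(s-l+\mathrm i)^{-1}.$$

As $s$ runs through $\mathbb Z$, the angle $\sum_{l=0}^{n-2}\arg(s-l+\mathrm i)$ decreases from $(n-1)\pi\ge2\pi$ to $0$. Its steps are $\arg(s-n+2+\mathrm i)-\arg(s+1+\mathrm i)<\pi$. Hence every open half-plane bounded by a line through the origin contains some $v_s$.

By compactness, there is a finite set $\Sigma\subset\mathbb Z$ such that $0$ is interior to the convex hull of $\{v_s:s\in\Sigma\}$. This property is stable under small perturbations. Thus, for all $y$ beyond some $y_0$ and all $F\in\mathbb C$ with $|F|\le3$, there is a function

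$$\sum_{s\in\Sigma}\frac{a_s}{q_{y,s}},\qquad y^n\le a_s\lesssim y^n, \tag{10}$$

with charge $F$ in row $y+1$. Its integral $\mu_y$ satisfies $0<\mu_y\le Cy^{1-n}$, and its charge in row $y$ is $\mu_y-F$. Since $n\ge3$, we may fix $y_0$ so large that $\sum_{y\ge y_0}Cy^{1-n}\le1/2$.

*Step 2: prescribing the charge of each row.* Let $q_*$ be the monic real polynomial with upper zeros $\mathrm iy_0,\dots,\mathrm iy_0+n-1$. Let $q_1,\dots,q_M$ list $q_*$ and the $q_{y,s}$ with $y_0\le y<y_0+N$ and $s\in\Sigma$, so that $M\lesssim N$. Define a matrix $\Phi(t)$ with rows indexed by $y_0\le y\le y_0+N$ by

$$\Phi(t)_{y,l}=\sum_{q_l(z)=0,\ \operatorname{Im}z=y}\frac{2\pi\mathrm i\,e^{tz}}{q_l'(z)}.$$

We claim that every $c\in\mathbb C^{N+1}$ with $\sum_yc_y=1$ and $\|c\|_1\le2$ can be written as

$$c=\Phi(0)a,\qquad a\in\mathbb R^M,\quad1\lesssim a_l\lesssim N^n. \tag{11}$$

Put $\mu_{y_0+N}=F_{y_0+N}=0$. For $y=y_0+N-1,\dots,y_0$ in turn, choose (10) with

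$$F=F_y=\sum_{y'>y}(c_{y'}-\mu_{y'}),$$

which has modulus at most $5/2$. Each row $y>y_0$ then has charge $F_{y-1}+\mu_y-F_y=c_y$. Row $y_0$ lacks the real amount $1-\sum_y\mu_y\in[1/2,1]$, which a positive multiple of $1/q_*$ supplies. This proves (11).

Now let $\zeta=e^{-2\pi}$ and fix $c$ to be the vector of Richardson weights defined by

$$\sum_yc_yw^y=U(w):=w^{y_0}\prod_{p=1}^N\frac{w-\zeta^p}{1-\zeta^p}.$$

Then $\sum_yc_y=1$ and $\|c\|_1\le\prod_{p\ge1}(1+\zeta^p)/(1-\zeta^p)<3/2$. Since $U(\zeta^p)=0$ for $1\le p\le N$,

$$\sum_{p\ge1}|U(\zeta^p)|\lesssim\zeta^{N(N+1)/2}\le e^{-N^2}. \tag{12}$$

Let $a^0$ be the vector that (11) gives for this $c$.

*Step 3: higher orders in $t$.* Consider the real-linear map $(a,u)\mapsto\Phi(0)a-\mathrm iuc$ on $\mathbb R^M\times\mathbb R$. Every $e\in\mathbb C^{N+1}$ has a preimage of norm at most $N^C\|e\|_1$. This is clear for $e=c$ and $e=\mathrm ic$. If $e$ has sum zero and $\|e\|_1\le1/2$, it follows by applying (11) to $c+e$ and subtracting $a^0$. The general case follows by linearity.

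The zeros of each $q_l$ are distinct Gaussian integers of modulus $O(N)$. Hence $|q_l'(z)|\ge1$ at these zeros, and the Taylor coefficients of $\Phi$ up to order $P$ are bounded by $N^C$. Solving for one order at a time, we obtain real polynomials $a_l(t)$ and $u(t)$, with coefficients bounded by $N^C$, such that $a(0)=a^0$, $u(0)=0$ and

$$\Phi(t)a(t)=(1+\mathrm iu(t))\,c+O(t^P) \tag{13}$$

as power series in $t$.

*Step 4: positive weights.* Let $\phi(t)=(2W+1)^{-1}\sum_{|s|\le W}e^{ts}$. We seek

$$a_{l,s}=\frac{a_l^0\,(1+\pi_l(s/W))}{2W+1}\qquad\text{with}\qquad\sum_sa_{l,s}e^{ts}=\phi(t)a_l(t)+O(t^P), \tag{14}$$

where $\pi_l$ is a real polynomial of degree less than $P$. For $0\le p<P$, this requires

$$\frac1{2W+1}\sum_{|s|\le W}\pi_l\Big(\frac sW\Big)\Big(\frac sW\Big)^p=W^{-p}\frac{d^p}{dt^p}\Big[\phi(t)\Big(\frac{a_l(t)}{a_l^0}-1\Big)\Big]_{t=0}.$$

Since $|\phi^{(j)}(0)|\le W^j$, the right side is at most $N^C/W$ in modulus. As $W\to\infty$, the matrix of this system converges to the invertible Gram matrix of the monomials for the uniform distribution on $[-1,1]$. If $W$ is a sufficiently high fixed power of $N$, we therefore get $|\pi_l|\le1$ on $[-1,1]$. Then $a_{l,s}\ge0$, and $W$ also bounds the zeros of the $q_l$.

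Setting $t=0$ in (14) gives $\sum_sa_{l,s}=a^0_l$. Hence $\int K=1$, $A\lesssim N^{n+1}$, and $M^{2n-1}A\lesssim N^{3n}=N^{2b}$.

*Step 5: the Fourier transform.* For $\xi\ge0$, the residue theorem gives

$$\hat K(\xi)=\sum_{l,s}a_{l,s}\sum_{q_l(z)=0,\ \operatorname{Im}z>0}\frac{2\pi\mathrm i}{q_l'(z)}\,e^{\mathrm i\xi(z+s)}.$$

Thus $|\hat K'|\le N^C$ on $(0,\infty)$. Since $K$ is real, this proves the first inequality in (9).

For $p\ge1$ and $|\xi|\le\pi$, the same formula gives $|\hat K^{(P)}(2\pi p+\xi)|\le N^Ce^{-\pi p}$. Moreover, $e^{2\pi\mathrm ip(z+s)}=\zeta^{p\operatorname{Im}z}$. By (13) and (14), the Taylor coefficients of $\xi\mapsto\hat K(2\pi p+\xi)$ of order less than $P$ are therefore those of

$$U(\zeta^p)\,\phi(\mathrm i\xi)\,(1+\mathrm iu(\mathrm i\xi)),$$

and they are bounded by $N^C|U(\zeta^p)|$. Taylor's theorem and (12) give the required bound for the sum over $p\ge1$. Negative $p$ follow by complex conjugation. ∎

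## Appendix B. Proof of Proposition 1

Let $K$ be as in Lemma 1 and let $0<\delta\le1/(32W)$. For a smooth function $G$ supported in $[1/2,2]$, put

$$K_\delta(x)=\delta^{-1}K(x/\delta),\qquad S_\delta G(x)=\sum_{j\in\mathbb Z}G(j\delta)\,K(x/\delta-j).$$

If $G\ge0$, collecting equal translates shows that $S_\delta G$ is a sum of $O(M/\delta)$ reciprocals of polynomials of degree $2n$ that are positive on $\mathbb R$.

**Lemma 2.** *For each fixed integer $p\ge0$,*

$$\|K_\delta*G-G\|_{C^p}\lesssim N^C\delta\,\|G\|_{C^{p+3}}, \tag{15}$$

$$\|S_\delta G-K_\delta*G\|_\infty\lesssim N^C\big(\delta^P+e^{-N^2}\big)\|G\|_{C^{P+2}}. \tag{16}$$

*For $x>0$ outside $[1/4,4]$,*

$$|S_\delta G(x)|+x^p|(K_\delta*G)^{(p)}(x)|\lesssim A\delta^{2n-1}\|G\|_\infty(1+x)^{-2n}. \tag{17}$$

*Proof.* The first inequality in (9) and Fourier inversion give (15). By Poisson summation,

$$S_\delta G(x)=\frac1{2\pi}\int\hat G(\xi)\sum_{j\in\mathbb Z}\hat K(\delta\xi+2\pi j)\,e^{-\mathrm i(\xi+2\pi j/\delta)x}\,d\xi.$$

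The term $j=0$ is $K_\delta*G$, so (16) follows from the second inequality in (9).

The poles of $K$ have modulus at most $2W$, so $|K(z)|\le4^nA|z|^{-2n}$ for complex $|z|\ge4W$. Cauchy's estimates give $|K^{(p)}(x)|\lesssim A|x|^{-2n-p}$ for $|x|\ge8W$. Since $8W\delta\le1/4$, this implies (17). ∎

*Proof of Proposition 1.* Suppose first that $k=2n$. For large $T=2^J$, we construct a sum $r$ with $O\big((J^bT^{\alpha-k})^{1/(2n-1)}\big)$ terms such that

$$r\le f\ \text{ on }(0,T],\qquad r\ge(1-T^{-\alpha-1})f\ \text{ on }[1,T],\qquad r\lesssim T^{k-\alpha}\lambda^{-k}\ \text{ on }[T,\infty). \tag{18}$$

*Step 1: parameters.* Put $\sigma=(\alpha-k)/(2(k-1))$ and $\eta=T^{-\sigma/2}$. Fix $P$, depending only on $\alpha$ and $k$, so that $\eta^P\le T^{-2\alpha-3}$. Apply Lemma 1 with the smallest $N\ge2$ for which $e^{-N^2}\le\eta^{2P}$. Then $N^2\asymp J$, and any fixed power of $N$ is at most $1/\eta$ for large $T$.

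Let $c_0\in(0,1)$ be a constant to be chosen. Put $\tau_0=c_0T^{k-\alpha}$ and define $\delta_\ell$ by

$$A\delta_\ell^{k-1}=\tau_0\,2^{\ell(\alpha-k)/2},\qquad0\le\ell\le J. \tag{19}$$

The right side is at most $\eta^{2(k-1)}$. Since $A\ge1$, we have $\delta_\ell=2^{\sigma\ell}\delta_0\le\eta^2$, so Lemma 2 applies for large $T$. Until $c_0$ is chosen, the constants do not depend on it.

*Step 2: the smoothing error.* Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{\ell\in\mathbb Z}\chi(2^{-\ell}\lambda)=1$ for $\lambda>0$. Put $X(\lambda)=\sum_{\ell=0}^J\chi(2^{-\ell}\lambda)$. This function equals one on $[1,T]$ and vanishes outside $[1/2,2T]$. For $g\in C^\infty(0,\infty)$, let $G_\ell(x)=\chi(x)g(2^\ell x)$ and

$$\mathcal Eg(\lambda)=\sum_{\ell=0}^J(K_{\delta_\ell}*G_\ell-G_\ell)(2^{-\ell}\lambda).$$

Suppose that $\lambda^j|g^{(j)}(\lambda)|\le w(\lambda):=u\lambda^{-\alpha}+v\lambda^{-k}$ for $j\le p+3$, where $u,v\ge0$. We claim that

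$$\lambda^p|(\mathcal Eg)^{(p)}(\lambda)|\lesssim\eta u\,\lambda^{-\alpha}+(\tau_0u+\eta v)\,\lambda^{-k},\qquad\lambda>0. \tag{20}$$

Indeed, $\|G_\ell\|_{C^{p+3}}\lesssim w(2^\ell)$. By (15) and (17), an index with $2^\ell\ge\lambda/4$ contributes $O(\eta w(2^\ell))$, and these contributions sum to $O(\eta w(\lambda))$. By (17) and (19), the other indices contribute at most a constant times

$$\lambda^{-k}\sum_{\ell=0}^J\tau_0\,2^{\ell(\alpha-k)/2}\big(u\,2^{-\ell(\alpha-k)}+v\big)\lesssim(\tau_0u+\eta v)\lambda^{-k}.$$

This proves (20).

*Step 3: a positive mixing density.* Iterating (20) gives, for fixed $\mu\ge1$ and $p\ge0$,

$$\lambda^p|(\mathcal E^\mu f)^{(p)}(\lambda)|\lesssim\eta^{\mu-1}\big(\eta+c_0(\lambda/T)^{\alpha-k}\big)f(\lambda). \tag{21}$$

Define $g=\sum_{\mu=0}^P(-\mathcal E)^\mu f$. By (21), we can fix $c_0$ so small that $g\ge f/2$ on $(0,2T]$ for all large $T$. On this interval we also have $\lambda^p|g^{(p)}|\lesssim f$ and

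$$g+\mathcal Eg=f-(-\mathcal E)^{P+1}f=(1+O(\eta^P))f. \tag{22}$$

*Step 4: discretization.* For this $g$, the functions $G_\ell$ are nonnegative and $\|G_\ell\|_{C^{P+2}}\lesssim2^{-\ell\alpha}$. Put

$$r_0(\lambda)=\sum_{\ell=0}^JS_{\delta_\ell}G_\ell(2^{-\ell}\lambda).$$

This is a sum of reciprocals of positive polynomials of degree $k$. The number of terms is at most a constant times

$$\sum_\ell\frac M{\delta_\ell}\lesssim\big(M^{k-1}A\,T^{\alpha-k}\big)^{1/(k-1)}\lesssim\big(J^bT^{\alpha-k}\big)^{1/(2n-1)}.$$

By (16), $r_0=Xg+\mathcal Eg+O(\eta^P)$ uniformly on $(0,\infty)$. Also, $\eta^P\le T^{-\alpha-3}f$ on $(0,T]$. We obtain the following bounds.

- On $[1,T]$, (22) gives $r_0=(1+O(T^{-\alpha-3}))f$.
- On $(0,1]$, we have $Xg\le g$, so (22) gives $r_0\le(1+O(T^{-\alpha-3}))f$.
- On $[T,4T]$, (21) gives $r_0\lesssim T^{-\alpha}$.
- On $(4T,\infty)$, (17) and (19) give $r_0\lesssim\tau_0\lambda^{-k}$.

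Hence $r=(1-T^{-\alpha-2})r_0$ satisfies (18) for large $T$, and (6) follows.

If $k=2n+1$, apply the construction to the pair $(\alpha-1,k-1)$ and divide the result by $\lambda$. This raises each degree by one and leaves the number of terms unchanged. It gives (18) with $T^{-\alpha}$ in place of $T^{-\alpha-1}$, which still implies (6).

Finally, let $T$ be the largest power of two below $cT_m$. Then $J\lesssim\log m$, so the number of terms is at most $m$ if the constant $c$ is small. ∎

## Appendix C. Proof of Proposition 2

For a polynomial $q(z)=a\prod_l(z-z_l)$ of degree at most $k$, define

$$\tau(q)=\Big(|a|\prod_l(1+|z_l|)\Big)^{-1},\qquad\text{so that}\qquad\frac1{|q(\lambda)|}\ge\tau(q)\lambda^{-k}\quad\text{for }\lambda\ge1. \tag{23}$$

Put $\tau=\sum_i\tau(q_i)$. To prove (7), it suffices to show that $\tau\gtrsim(\log m)^bm^{1-2n}$.

*Step 1: $r$ stays large at distance $\log m/m$ from the real axis.* Let $f_m$ be the Taylor polynomial of $f$ of degree $m$ at $5/2$. For large $m$, we have $|f_m-f|\le1/m$ on the disc $\Omega=\{|z-5/2|<1\}$. The rational function $R=r-f_m$ is not identically zero, and it has at most $D=(2k+1)m$ finite zeros and poles in total.

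For $v>0$ and any $z\in\mathbb C$,

$$\int_{\mathbb R}\Big|\log\frac{|t+\mathrm iv-z|}{|t-z|}\Big|\,dt=\pi\,\big||v-\operatorname{Im}z|-|\operatorname{Im}z|\big|\le\pi v.$$

Summing over the zeros and poles and using Markov's inequality, we find that $|R(t+\mathrm iv)|\le e^{4\pi Dv}|R(t)|$ outside a set of $t$ of measure at most $1/4$. Since $\|R\|_{L_2(2,3)}\le2/m$, we also have $|R(t)|\le4/m$ on $[2,3]$ outside a set of measure at most $1/4$.

Put

$$y=\frac{\log m}{16\pi D}\asymp\frac{\log m}m,\qquad B=[2,3]+\mathrm i[y,2y].$$

On each horizontal segment of $B$, we get $|R|\le4m^{-1/2}$ on a set of length at least $1/2$. As $|f|\ge4^{-\alpha}$ on $\Omega$, it follows for large $m$ that

$$\operatorname{area}\{z\in B:|r(z)|\ge4^{-\alpha}/2\}\ge y/2. \tag{24}$$

*Step 2: the form of one term.* Let $q$ be one of the $q_i$. Its real zeros lie to the left of $1$. List its zeros in the upper half-plane of modulus at most $8$, and add copies of $\mathrm i$ to obtain exactly $n$ points $z_1,\dots,z_n$. Every zero $\zeta$ that is real or has $|\zeta|>8$ satisfies $|z-\zeta|\gtrsim1+|\zeta|$ on $\Omega$. Therefore

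$$\frac1{q(z)}=\frac{\tau(q)\,G(z)}{\prod_{l=1}^n(z-z_l)(z-\bar z_l)}, \tag{25}$$

where $G$ is analytic and $|G|\lesssim1$ on $\Omega$. For $z\in B$, we have $|z-\bar z_l|\ge\max\{y,|z-z_l|\}$.

Since $B$ lies in a strip of width $y$, the following area integrals are bounded uniformly in $w\in\mathbb C$, for fixed $s\ge2$:

$$\int_{B\cap\{|z-w|\ge y/8\}}|z-w|^{-s}\lesssim y^{2-s},\qquad\int_{|z-w|\le2y}|z-w|^{-1}\lesssim y. \tag{26}$$

*Step 3: the case $n\ne2$.* By (25), on $B$,

$$\frac1{|q(z)|}\lesssim\tau(q)\sum_{l=1}^n|z-z_l|^{-n}\max\{y,|z-z_l|\}^{-n}.$$

Use (26), and for $n\ge3$ also the bound $\int_{\mathbb C}\min\{1,a|z|^{-n}\}\lesssim a^{2/n}$ near each $z_l$. This gives

$$\int_B\min\{1,1/|q|\}\lesssim\tau(q)\,y^{2-2n}+\mathbf 1_{n\ge3}\,\tau(q)^{2/n}y^{-2}.$$

Now $\min\{1,|r|\}\le\sum_i\min\{1,1/|q_i|\}$. By (24) and Hölder's inequality,

$$y\lesssim\tau y^{2-2n}+\mathbf 1_{n\ge3}\,m^{1-2/n}\tau^{2/n}y^{-2}.$$

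Thus either $\tau\gtrsim y^{2n-1}$, or $n\ge3$ and $\tau\gtrsim y^{3n/2}m^{1-n/2}$. Both alternatives give $\tau\gtrsim(\log m)^bm^{1-2n}$.

*Step 4: the case $n=2$.* Here we use the weak $(1,1)$ inequality for the Beurling transform (Stein, 1970, Chapter II) in the following form. If $\mu$ is a complex measure supported on finitely many segments, then

$$\operatorname{area}\Big\{z:\Big|\int\frac{d\mu(w)}{(z-w)^2}\Big|>t\Big\}\lesssim\frac{\|\mu\|}t,\qquad t>0. \tag{27}$$

This follows from the inequality for integrable functions by averaging $\mu$ over small discs, which does not change the integral away from the support.

By (25),

$$\frac1{q(z)}=\frac{\tau(q)}{y^2}\cdot\frac{F(z)}{(z-z_1)(z-z_2)},$$

where $|F|\lesssim1$ and $|F'|\lesssim1/y$ on $B'=[2-y,3+y]+\mathrm i[y/2,3y]$.

Suppose first that $|z_1-z_2|>y/4$ or $z_1\notin B'$. Then either the two points are more than $y/4$ apart, or both have distance at least $y/4$ from $B$. In both cases (26) gives $\int_B|z-z_1|^{-1}|z-z_2|^{-1}\lesssim1$.

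In the remaining case, $|F(z)-F(z_1)|\lesssim\min\{1,|z-z_1|/y\}$ on $B$, so (26) gives

$$\int_B\frac{|F(z)-F(z_1)|}{|z-z_1||z-z_2|}\lesssim1.$$

Off the segment from $z_1$ to $z_2$, the subtracted term is

$$\frac{F(z_1)}{(z-z_1)(z-z_2)}=\int_0^1\frac{F(z_1)\,ds}{(z-z_1-s(z_2-z_1))^2}.$$

Summing over all terms, we obtain $r(z)=r_1(z)+\int(z-w)^{-2}d\mu(w)$ almost everywhere in $B$, with $\|r_1\|_{L_1(B)}+\|\mu\|\lesssim\tau y^{-2}$. By (24), (27) and Markov's inequality, $y\lesssim\tau y^{-2}$. Hence $\tau\gtrsim y^3$, which completes the proof of (7).

*Step 5: the integral bounds.* Since the classes $\mathcal R_{m,k}$ increase with $m$, it suffices to prove (8) for large $m$. If $\|r-f\|_{L_2(2,3)}>1/m$, then (8) holds because $\theta>1$. Otherwise, (7) gives $r\ge2f$ on $[C'T_m,\infty)$ for some constant $C'$. Integrating $f^2\lambda^{d/2-1}$ over $[C'T_m,2C'T_m]$ gives (8).

For $k=1$, formula (25) holds with an empty product, so $r\lesssim\tau$ on $[2,3]$. If $\|r-f\|_{L_2(2,3)}\le3^{-\alpha}/2$, it follows that $\tau\gtrsim1$. By (23), $r\ge2f$ beyond a fixed point. In either case the integral is bounded below. ∎

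## Appendix D. Proofs of Theorems 1 and 2

For the finitely many $m$ not covered by Proposition 1, take $r_m(\lambda)=\lambda^{-k}$ and $T=1$. Then (6) holds for all $m\ge2$.

*Proof of Theorem 1.* By scaling, we may assume that the spectral density of $\varrho$ is $f(1+\|\boldsymbol\omega\|^2)$. By Plancherel's theorem, we may compare spectral densities instead of covariances.

For the upper bound, use $r_m(1+\|\boldsymbol\omega\|^2)$. Since $4k>d$, (6) shows that the squared error is $O(T^{-2\alpha+d/2})=O(\varepsilon_m^2)$.

For the lower bound, let $1/p_i$ be the spectral densities of the components, and fix a unit vector $\boldsymbol e$. Since $p_i$ is even, $p_i(s\boldsymbol e)=q_{i,\boldsymbol e}(1+s^2)$ for a polynomial $q_{i,\boldsymbol e}$ of degree at most $k$ that is positive on $[1,\infty)$. With $\lambda=1+s^2$, we have $s^{d-1}ds\asymp\lambda^{d/2-1}d\lambda$ for $\lambda\ge2$. Proposition 2 therefore bounds the error along each ray from below, uniformly in $\boldsymbol e$. Integration over $\boldsymbol e$ proves both lower bounds. ∎

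For Theorem 2 we need to know that the discrete eigenvalues do not cluster too strongly. A crude form of Weyl's law, obtained by classical Dirichlet–Neumann bracketing, is enough. Let $\mathcal N(\lambda)$ and $\mathcal N_h(\lambda)$ count the eigenvalues of $L$ and $L_h$ that are at most $\lambda$.

**Lemma 3.** *Under the assumptions of Theorem 2, there is $c_L>0$ such that, uniformly for $1\le\lambda\le h^{-2/\gamma}$,*

$$\mathcal N_h(\lambda)=c_L\lambda^{d/2}\big(1+O(\lambda^{-1/6})\big).$$

*Proof.* We first prove the formula for $\mathcal N$ and large $\lambda$. Cut $\mathcal D$ into convex cells by a cubic grid of side $\lambda^{-1/6}$. In each cell, let $\boldsymbol H_0$ be the value of $\boldsymbol H$ at one point, and cover the cell by the images under $\boldsymbol H_0^{1/2}$ of the cubes of a grid of side $\lambda^{-1/3}$.

On a tile $Q$ contained in its cell, the eigenvalues of $-\nabla\cdot\boldsymbol H_0\nabla$ are those of the Laplacian on a cube. Both the Dirichlet and the Neumann counting functions thus equal

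$$c_d\,|Q|\,(\det\boldsymbol H_0)^{-1/2}\lambda^{d/2}\big(1+O(\lambda^{-1/6})\big),$$

where $c_d$ depends only on $d$. The same holds for $L$ on $Q$, because $\boldsymbol H$ is Lipschitz and $\kappa$ is bounded.

The tiles that cross the boundary of their cell have total volume $O(\lambda^{-1/6})$. Their parts within the cells can be cut into $O(\lambda^{d/2-1/6})$ convex pieces of diameter at most $c\lambda^{-1/2}$. On a convex set, the first nonzero Neumann eigenvalue of the Laplacian is at least $\pi^2/\mathrm{diam}^2$ (Payne and Weinberger, 1960; Bebendorf, 2003). For small $c$, each piece therefore has at most one Neumann eigenvalue up to $\lambda$. Bracketing gives the formula for $\mathcal N$, with $c_L=c_d\int_{\mathcal D}(\det\boldsymbol H)^{-1/2}$.

By (5) and the min-max principle, $0\le\lambda_j^{-1}-\lambda_{j,h}^{-1}\le Ch^2$ for all $j$, where $\lambda_{j,h}^{-1}=0$ for $j>\dim V_h$. Hence

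$$\mathcal N\big(\lambda/(1+Ch^2\lambda)\big)\le\mathcal N_h(\lambda)\le\mathcal N(\lambda).$$

In the stated range, $h^2\lambda\le\lambda^{1-\gamma}\le\lambda^{-1/4}$, and the claim follows. ∎

*Proof of Theorem 2.* By (5) and the triangle inequality,

$$\Big|\operatorname{err}_h(r,tL)-\Big(\sum_j(r-f)^2(t\lambda_{j,h})\Big)^{1/2}\Big|\lesssim h^2,\qquad1\le t\le2, \tag{28}$$

whenever $r$ is defined on the spectrum of $tL_h$.

(a) The right side of (6) is nonincreasing in $\lambda$, and $\lambda_{j,h}\ge\lambda_j\gtrsim j^{2/d}$. Since $4k>d$, the sum in (28) with $r=r_m$ is $O(T^{-2\alpha+d/2})=O(\varepsilon_m^2)$, uniformly in $t$.

(b) Let $e$ be the left side of the inequality to be proved. The sum in (28) is $O(e^2)$ for every $t\in[1,2]$. Integrating over $t$ gives

$$\int_1^\infty(r-f)^2\,\frac{\mathcal N_h(\lambda)-\mathcal N_h(\lambda/2)}\lambda\,d\lambda\lesssim e^2.$$

By Lemma 3, there is a constant $\Lambda_0\ge1$ such that the weight in this integral is $\gtrsim\lambda^{d/2-1}$ on $[\Lambda_0,h^{-2/\gamma}]$. Let $C$ be the constant in (8). If $C\Lambda_0T_m>h^{-2/\gamma}$, then $e\ge h^2\gtrsim\varepsilon_m$. Otherwise, apply (8) to $\Lambda_0^\alpha r(\Lambda_0\,\cdot)\in\mathcal R_{m,k}$.

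(c) Put $e=h^2+\operatorname{err}_h(r,L)$ and

$$\Lambda=C_0m^6,\qquad T=C_1\Lambda\,m^{(2n-1)/(\alpha-k)},$$

where $C_0$ and then $C_1\ge5$ will be chosen large. It suffices to prove that $e\gtrsim T^{-\gamma}$. We may thus assume that $e\le cT^{-\gamma}$ for a small constant $c$. Then $2T\le h^{-2/\gamma}$, so Lemma 3 applies up to $2T$.

The interval $[2\Lambda,3\Lambda]$ contains $\asymp\Lambda^{d/2}$ eigenvalues of $L_h$. By (28), the inequality $r<f/2$ holds at no more than $O(e^2\Lambda^{2\alpha})=O(c^2\Lambda^{d/2})$ of them, which is less than half for small $c$. With $\tilde q_i(x)=\Lambda^{-\alpha}q_i(\Lambda x)$ and $\psi_i=\min\{1,1/|\tilde q_i|\}$, we obtain

$$\Lambda^{d/2}\lesssim\sum_i\ \sum_{2\Lambda\le\lambda_{j,h}\le3\Lambda}\psi_i(\lambda_{j,h}/\Lambda)\lesssim\Lambda^{d/2}\sum_i\Big(\int_2^3\psi_i\,dx+\Lambda^{-1/6}\Big).$$

The second inequality follows from Lemma 3, because each superlevel set of $\psi_i$ consists of at most $2k+1$ intervals. For large $C_0$, we conclude that $\sum_i\int_2^3\psi_i\,dx\gtrsim1$.

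By Lemma 3, $L_h$ has eigenvalues $\Lambda x_-$ and $\Lambda x_+$ with $x_-\le1$ and $4\le x_+\le5$. The polynomial $\tilde q_i$ is positive at $x_-$ and $x_+$. The number of its zeros with real part in $(x_-,x_+)$ is therefore even, and so at most $2n$. All other zeros have distance at least one from $[2,3]$.

For $x\in[2,3]$ and any $z\in\mathbb C$, we have $|x-z|\gtrsim(1+|z|)\min\{1,|x-z|\}$. If $Z_i$ is the zero set of $\tilde q_i$, it follows that

$$|\tilde q_i(x)|\gtrsim\tau(\tilde q_i)^{-1}\min\{1,\operatorname{dist}(x,Z_i)\}^{2n},\qquad\text{and hence}\qquad\int_2^3\psi_i\,dx\lesssim\tau(\tilde q_i)^{1/(2n)}.$$

Hölder's inequality now gives $\sum_i\tau(\tilde q_i)\gtrsim m^{1-2n}$.

All $q_i$ are positive at the eigenvalues of $L_h$. By (23), each eigenvalue $\lambda\ge\Lambda$ therefore satisfies

$$r(\lambda)\gtrsim m^{1-2n}\Lambda^{k-\alpha}\lambda^{-k}.$$

For large $C_1$, this implies $r\ge2f$ at the $\asymp T^{d/2}$ eigenvalues in $[T,2T]$. By (28), $e^2\gtrsim T^{d/2-2\alpha}=T^{-2\gamma}$, which proves (c). ∎
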